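# Minimum-Time Control with Local Rewards: the Exact Reward Range of a Model-Free Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ni et al. (2025) gave reward weights whose optimal policies solve deterministic multi-agent control problems with state and terminal constraints. Their reward observes the whole team. This paper determines how far their guidance weight can be raised, and what their guarantee costs when the return is a sum of local terms. We consider designs fixed before the system is known, for problems in which each agent has a target set and holds its position once the team has finished. For minimum time with horizon $H$, we find exactly the smallest range of returns compatible with given guidance weights. In units of a constant guidance magnitude, it is within a factor $O(H^2)$ of $\kappa^{H-1}$, where $\kappa$ is the factor within which the local terms can approximate the OR function. A global reward has $\kappa=1$. For $n$ agents and $n$ terms that each observe $k$ agents, with $k\log_2 2k\le n$, the best neighborhoods give $\kappa=\Theta(n/(k\log 2k))$, and the range is exponential in the horizon. For minimum fuel, no design with $k<n$ is correct once $H>2^k$. The exponential bound also holds on a grid coverage task, for arrival-based rewards that never favor lateness.

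## 1 Introduction

Reinforcement learning (RL) can solve a constrained optimal control problem only if the reward expresses that problem. Ni et al. (2025) combine a terminal bonus, a guidance reward, a violation penalty and a control cost, and give weights for which maximizing the return is optimal control. Their weights depend on the system only through a few scalars. They are also moderate, which matters because large rewards cause numerical instability. For minimum time, a bonus of order $H^2$ times the guidance suffices.

That bonus, and the early termination that comes with it, require an observer who sees that every agent has arrived. Scalable multi-agent methods instead use a sum of rewards that each depend on a few agents (Guestrin et al., 2001; Qu et al., 2020). The policies of Ni et al. already observe only a few neighbors, so it is natural to ask whether their rewards can do the same. Table 1 gives the answer for their three objectives.

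*Table 1. Smallest range of returns for $n\ge2$ agents. The guidance has magnitude $\rho\beta$ for minimum time and is absent otherwise.*

| Objective | One global term | $n$ terms on $k$ agents each, $k\log 2k\le n$ |
|---|---|---|
| Minimum action | at most $nH$ | at most $nH$ |
| Minimum time | $\rho\beta((H+1)^2-4)$ | $\rho\beta\,\Theta(n/(k\log 2k))^{H-1}$ |
| Minimum fuel | finite for bounded inputs | no correct design if $H>2^k$ |

On the side of reward design, Abel et al. (2021) and Skalse and Abate (2023) identify tasks that no Markov reward expresses. Castellini et al. (2021) test the limits of factored value functions experimentally, and Le and Ta (2026) study the tension between local and global rewards. Exponential weights are a classical way to turn a bottleneck objective into a sum (Burkard and Rendl, 1991). We know of no earlier result on how large local rewards must be to preserve time optimality.

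On the side of approximation, the closest work is the approximate inclusion–exclusion of Linial and Nisan (1990), sharpened by Kahn et al. (1996) and Buhrman et al. (1999). With terms on all subsets of size $k\le\sqrt n$, the OR function can be approximated within a factor $\Theta(n/k^2)$. A team has only $n$ neighborhoods, so this does not settle our question. Our level-by-level amplification adapts an idea from Beigel's (1994) weight lower bound for the ODD-MAX-BIT function.

This paper makes three contributions.

1. We find the exact minimum range for every family of neighborhoods (Theorem 1). We also find the sharp guidance bound for the reward of Ni et al. At their experimental parameters it exceeds their bound by less than 4% (Corollary 1).
2. We determine the best approximation factor for any number of neighborhoods of size at most $n/2$, extending the Linial–Nisan theorem (Theorem 2). For minimum fuel and $H>2^k$, we rule out every design with $k<n$ (Theorem 3).
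3. We prove lower bounds that survive approximate optimality, knowledge of the model and message relaying (Theorem 4). We also treat monotone arrival-based rewards on a grid coverage task (Theorem 5).

Section 2 sets up the problem, Section 3 states the main limits, and Section 4 examines relaxations. Section 5 gives numerical values and Section 6 concludes. The main proofs are in the appendices.

**Notations:** We write $[n]=\{1,\dots,n\}$, and $\log$ has base 2. The all-ones vector is $\mathbf 1$, and $\max a$ is the largest entry of $a$. For $z\in\{0,1\}^n$, $|z|$ counts its ones, and $\mathrm{OR}(z)=\min\{|z|,1\}$.

## 2 Preliminary and Problem Formulation

### 2.1 Preliminary

Let $\mathcal S=\{S_1,\dots,S_N\}$ be subsets of $[n]$, called *scopes*, whose union is $[n]$. A function of $n$ variables is *local* if it is a sum of $N$ terms, the $j$th depending only on the variables in $S_j$. Define

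$$\kappa=\kappa(\mathcal S)=\min\Big\{\max_z P(z):\ P \text{ local on }\{0,1\}^n,\ P(0)=0,\ P(z)\ge1 \text{ for } z\ne0\Big\}.\tag{1}$$

This is a linear program, so the minimum is attained. By scaling, every local $p$ with $p(0)=0$ satisfies

$$\min_{z\ne0}p(z)\ge v>0\quad\Longrightarrow\quad\max_z p(z)\ge\kappa v.\tag{2}$$

To *restrict* a function to $I\subseteq[n]$ is to set the variables outside $I$ to zero.

**Lemma 1.**

(a) If $g$ of the scopes cover $[n]$, then $\kappa\le g$.

(b) If no scope contains two elements of $I$, then $\kappa\ge|I|$.

(c) If no scope contains $I$, then $\sum_{z\in\{0,1\}^I}(-1)^{|z|}P(z)=0$ for every local $P$, and $\kappa\ge1+2^{1-|I|}$.

**Proof.** For (a), add the ORs of the $g$ scopes. For (b), the restriction of $P$ to $I$ is additive. For (c), each term ignores a variable of $I$, so its alternating sum vanishes. For an optimal $P$, the function $P-\mathrm{OR}$ then has alternating sum 1 and values in $[0,\kappa-1]$. ∎

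We use two known facts. First, the average of a polynomial of degree at most $d$ over the points with $|z|=w$ is a polynomial in $w$ of degree at most $d$ (Minsky and Papert, 1969). This is called *symmetrization*.

Second, let $\deg_\varepsilon(\mathrm{OR}_s)$ be the least degree of a polynomial within $\varepsilon$ of OR on $\{0,1\}^s$. There is an absolute constant $A\ge1$ such that, for $2^{-s}\le\varepsilon\le1/3$,

$$A^{-1}\sqrt{s\log(1/\varepsilon)}\le\deg_\varepsilon(\mathrm{OR}_s)\le A\sqrt{s\log(1/\varepsilon)}\tag{3}$$

(Buhrman et al., 1999; see also de Wolf, 2008).

### 2.2 Optimal Constrained Control Problem

A *problem* consists of an initial state $x(0)\notin F$ and the constraints

$$x(t+1)=f(x(t),u(t)),\quad x(t)\in C,\quad u(t)\in U,\quad x(t_f)\in F,\quad t_f\le H.$$

Here $t_f$ is the first time at which $x(t)\in F$, and $H\ge2$. In the notation of Ni et al., $H=t_{\max}-1$. A trajectory that meets the constraints is *feasible*. The objective is the time $t_f$, the fuel $\sum_t\|u(t)\|_2$, or the total number of moves. Policies observe the time and can therefore realize any input sequence, so we compare trajectories directly.

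**Assumption 1.** The terminal set is a product $F=F_1\times\dots\times F_n$. For $t_f\le t\le H$, the team holds its position, with $x(t)=x(t_f)$ and $u(t)=0$.

The *flag* $z_i(t)$ is 0 if $x_i(t)\in F_i$ and 1 otherwise. The *record* of agent $i$ is $(x_i(t),u_i(t),z_i(t))_{0\le t\le H}$.

### 2.3 Local Reward Formulation

A *design* is a local function $D=\sum_jD_j$ of the $n$ records, and the same function is used for all problems. The terms are otherwise arbitrary, so they may include discounting, time-varying weights, memory and shaping. The return of a feasible trajectory $\xi$ is

$$J(\xi)=D(\xi)+\sum_{t=0}^{t_f}\beta_t\,l(x(t),u(t),t).$$

The weights $\beta_t>0$ are given. As in Ni et al., the guidance function $l$ is only known to satisfy $|l|<\rho$. Put $B_t=\rho(\beta_0+\dots+\beta_t)$.

The design is *exact* if, for every problem and every such $l$, each maximizer of $J$ among the feasible trajectories has minimum terminal time. Its *range* $W(D)$ is the supremum of $D(\xi)-D(\xi')$ over pairs of feasible trajectories of the same problem. If each term is a sum of per-step rewards of magnitude at most $R$, then $W(D)\le2N(H+1)R$. A large range therefore forces large rewards.

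Because only feasible trajectories are compared, our lower bounds hold whatever the violation penalty is. The minimum-time reward of Ni et al. is the case $\mathcal S=\{[n]\}$, $D=\alpha\gamma^{t_f}$ and $\beta_t=\beta\gamma^t$, with $0<\gamma<1$.

Our main test instances are the following. For $a\in[H]^n$, let $\xi_a^\pm$ be the trajectory

$$x_i(t)=\pm\min\{t,a_i\},\qquad u(t)=x(t+1)-x(t).$$

The *convoy problem* $(a,b)$ has $F_i=\{a_i,-b_i\}$ and $U=\{-1,0,1\}^n$. The set $C$ consists of the states on $\xi_a^+$ and $\xi_b^-$. Along these two trajectories $f(x,u)=x+u$, and every other input sends the state outside $C$.

Thus the team drives right or left and leaves each agent at its landmark. There are exactly two feasible trajectories, with terminal times $\max a$ and $\max b$. The record of agent $i$ on $\xi_a^\pm$ depends only on $a_i$ and the sign.

## 3 Reward Design with Theoretical Limits

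We begin with the minimum-time problem.

**Theorem 1.** Under Assumption 1, the smallest range of an exact design with scopes $\mathcal S$ is

$$W^*=\sum_{t=2}^{H}\kappa^{H-t+1}(B_{t-1}+B_t).\tag{4}$$

It is attained by per-step rewards that depend only on the time and the current flags.

**Proof.** See Appendix A. ∎

For $\beta_t=\beta$, formula (4) gives

$$5\kappa^{H-1}\le\frac{W^*}{\rho\beta}\le\big((H+1)^2-4\big)\kappa^{H-1}.\tag{5}$$

By Lemma 1, $\kappa=1$ exactly when some scope is the whole team. For every other fixed family of scopes, the range grows exponentially with the horizon.

**Corollary 1.**

(a) Every exact design with $\beta_t=\beta$, global or not, satisfies $\beta\le W(D)/\big(\rho((H+1)^2-4)\big)$.

(b) The design of Ni et al. is exact if and only if

$$\beta\le\frac{\alpha\gamma^{H-1}(1-\gamma)^2}{\rho(2-\gamma^H-\gamma^{H+1})}.\tag{6}$$

This exceeds their bound $\alpha\gamma^{H+1}(1-\gamma)^2/\big(2\rho(1-\gamma^{H+1})\big)$ by a factor of at most $\gamma^{-2}(2H+2)/(2H+1)$.

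**Proof.** See Appendix A. ∎

With $\gamma=1-1/H$, their bound has order $\alpha/(\rho H^2)$, which matches (a).

We next let the designer choose the scopes. Let $\kappa^*(n,k,N)$ be the least $\kappa(\mathcal S)$ over families of at most $N$ scopes, each of size at most $k$.

**Theorem 2.** There are absolute constants $c_1,c_2>0$ such that, for $1\le k\le n/2$ and $N\ge n/k$,

$$\frac{c_1}{\sigma}e^{-c_2\sigma}\le\kappa^*(n,k,N)-1\le\frac{c_2}{\sigma}e^{-c_1\sigma},\qquad\sigma=\frac kn\min\Big\{k,\ \log\frac{2Nk}{n}\Big\}.$$

**Proof.** See Appendix B. ∎

For $N\ge2^kn/k$ we have $\sigma=k^2/n$, so this many scopes already give the Linial–Nisan order. With one term per agent, $N=n$ and $\sigma=(k\log 2k)/n$. For $\sigma\le1$, the best overlapping scopes therefore improve on the factor $\lceil n/k\rceil$ of a partition by $\Theta(\log 2k)$.

By (5), a range polynomial in $H$ requires $\kappa-1=O((\log H)/H)$. For $k\le n/2$ this forces $\sigma=\Omega(\log H)$. With one term per agent, the scopes must then have size

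$$k=\Omega\big(n\min\{1,\log H/\log n\}\big).$$

The number of moves is a sum over agents, so its negative is a correct design for any scopes. Fuel behaves differently, even with the guidance removed as Ni et al. prescribe.

**Theorem 3.** Suppose that some set of $s$ agents lies in no scope and that $H>2^{s-1}$. Then for every design there is a problem with inputs in $\{-1,0,1\}^n$ and exactly two feasible trajectories, in which the trajectory that uses more fuel maximizes $D$. In particular, this holds if all scopes have size at most $k<n$ and $H>2^k$.

**Proof.** See Appendix C. ∎

## 4 Reward Design with Practical Relaxations

### 4.1 Approximation, Model Knowledge and Relaying

Removing the guidance does not remove the difficulty, because a learner maximizes the return only approximately. Say that $D$ *tolerates* $\delta>0$ on a problem if every feasible trajectory whose value of $D$ is within $\delta$ of the best is time-optimal. In this section there is no guidance, and the range is taken over the problems named in each statement.

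**Theorem 4.** The following bounds hold for the class of convoy problems.

(a) *Approximation.* Let $2\le c\le H$ be an integer. If every feasible trajectory within $\delta$ of the best has terminal time less than $c$ times the minimum, then $W(D)\ge\delta\kappa^{\lfloor\log_cH\rfloor}$.

(b) *Model knowledge.* Let $D_j$ also read both landmarks $(a_i,b_i)$ of every $i\in S_j$. If $D$ tolerates $\delta$, then $W(D)\ge\delta\kappa(\kappa-1)^{H-2}$.

(c) *Relaying.* Let the agents form a connected graph of diameter $\Delta\ge5$. Let the term $D_j$ of agent $j$ read the time-$t$ entry of the record of $i$ exactly when $\operatorname{dist}(i,j)\le H-t+1$. If $D$ tolerates $\delta$, then $W(D)\ge\delta2^h$, where $h=\min\{H-1,\lfloor(\Delta-3)/2\rfloor\}$.

**Proof.** See Appendix D. ∎

In (b), the landmarks can be regarded as part of each agent's state. The bound then concerns one known system with varying initial state, and it is exponential when $\kappa>2$. Part (c) allows messages of any size to travel one hop per step throughout the episode.

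### 4.2 The Coverage Task

Consider the coverage task of Ni et al. on the grid $\mathbb Z^2$. There are $n$ agents and $n$ landmarks. Each agent moves up, down, left or right, or stays. The state constraint keeps the agents at distinct points, and every $F_i$ is the set of landmarks.

Call a design *monotone* if it depends only on the flags and never decreases when a flag changes from 1 to 0. The bonus $\alpha\gamma^{t_f}$ is monotone.

**Theorem 5.** Let $n\ge8$ and $H\ge6$. If a monotone design tolerates $\delta$ for all placements of agents and landmarks, then $W(D)\ge\delta\kappa^{\lfloor H/3\rfloor-1}$.

**Proof.** See Appendix E. ∎

**Remark 1.** The proof needs monotonicity. In the placements it uses, a penalty on neighbors who arrive at different times can make a connected team arrive together, which reveals $t_f$ to every agent. Such a reward pays agents for being late.

## 5 Numerical Illustration

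Table 2 evaluates (4) at $t_{\max}=25$, the episode length used by Ni et al., with constant guidance weight. No training is involved.

*Table 2. Minimum range for $H=24$.*

| Scopes | $\kappa$ | $W^*/(\rho\beta)$ |
|---|---|---|
| The whole team | $1$ | $621$ |
| Three agents, all pairs | $4/3$ | $3.3\times10^{4}$ |
| Three agents, singletons | $3$ | $8.5\times10^{11}$ |
| Ring of twelve, each agent with its two neighbors | $4$ | $5.3\times10^{14}$ |

The last two values of $\kappa$ follow from Lemma 1(a) and (b). For pairs, Lemma 1(c) shows that the three values of $P$ at $|z|=2$ sum to at least 4. The function $P(z)=|z|(4-|z|)/3$ attains $4/3$.

At their discount factor $\gamma=0.99$, the sharp bound (6) is about 1.039 times the bound of Ni et al.

## 6 Conclusion

The guidance bound of Ni et al. leaves little room for improvement, and their moderate weights rely on a reward that sees the whole team. If that reward is replaced by a model-free sum over small neighborhoods, minimum action remains easy, minimum time needs an exponential range, and minimum fuel cannot be expressed over long horizons. These results concern the size of additive rewards. They are not sample-complexity bounds, and they do not cover nonlinear aggregation of local signals.

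## Appendix A. Proofs of Theorem 1 and Corollary 1

**Step 1. Amplify gaps between levels.**

**Lemma 2.** Let $t_0<\dots<t_q$, and let $G$ be local on $\{t_0,\dots,t_q\}^n$. Suppose that $G(b)-G(a)\ge\delta_j>0$ whenever $\max a=t_{j-1}$ and $\max b=t_j$. Then some $b$ satisfies

$$G(b)-G(t_0\mathbf 1)\ge\sum_{j=1}^q\kappa^{q-j+1}\delta_j.$$

**Proof.** Let $M_j$ be the maximum of $G(b)-G(t_0\mathbf 1)$ subject to $\max b=t_j$, so that $M_0=0$. The function

$$p(z)=G\big(t_0\mathbf 1+(t_j-t_0)z\big)-G(t_0\mathbf 1)$$

is local and vanishes at 0. For $z\ne0$, the hypothesis gives $p(z)\ge M_{j-1}+\delta_j$, which is positive by induction. By (2), $M_j\ge\kappa(M_{j-1}+\delta_j)$. Iterating proves the lemma. ∎

**Step 2. Extract a local function from an exact design.** Define

$$G(a)=-\tfrac12\big(D(\xi_a^+)+D(\xi_a^-)\big).\tag{7}$$

This is local in $a$. Let $\max a=t-1$ and $\max b=t$. In the convoy problem $(a,b)$, take $l=-\rho'\operatorname{sign}(x_1+u_1)$ with $0<\rho'<\rho$. Exactness gives $J(\xi_a^+)>J(\xi_b^-)$. Letting $\rho'\to\rho$ yields

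$$D(\xi_a^+)-D(\xi_b^-)\ge B_{t-1}+B_t.$$

The problem $(b,a)$, with $l$ negated, gives the same bound for $D(\xi_a^-)-D(\xi_b^+)$. Averaging, we obtain $G(b)-G(a)\ge B_{t-1}+B_t$.

**Step 3. Prove the lower bound.** For any $a$ and $b$, the difference $G(b)-G(a)$ averages two differences of $D$, each taken within one problem. Hence it is at most $W(D)$. Lemma 2 with levels $1,\dots,H$ now gives $W(D)\ge W^*$.

**Step 4. Attain the bound.** Let $P$ be optimal in (1). Set $V_1=0$ and $V_t=\kappa V_{t-1}+B_{t-1}+B_t$, and define

$$D=-\sum_{t=1}^{H-1}(V_{t+1}-V_t)\,P(z(t)).$$

On a feasible trajectory, $z(t)\ne0$ exactly when $t<t_f$. Hence $V_{t_f}\le-D\le\kappa V_{t_f}$, and $W(D)\le\kappa V_H=W^*$. If $\xi$ and $\xi'$ have terminal times $t<t'$, then

$$J(\xi)-J(\xi')>V_{t'}-\kappa V_t-B_t-B_{t'}\ge0,$$

because $V$ and $B$ are increasing. So $D$ is exact, which proves Theorem 1.

**Step 5. Deduce Corollary 1.** Part (a) follows from (4), $\kappa\ge1$ and $\sum_{t=2}^H(2t+1)=(H+1)^2-4$.

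For (b), inequality (6) is equivalent to $\alpha\gamma^{H-1}(1-\gamma)\ge B_{H-1}+B_H$. Step 2 with $t=H$ shows that this is necessary. It is sufficient because, for $t<t'\le H$,

$$\alpha(\gamma^t-\gamma^{t'})\ge\alpha\gamma^{H-1}(1-\gamma)\ge B_t+B_{t'}.$$

The ratio of the two bounds is $2\gamma^{-2}(1-\gamma^{H+1})/(2-\gamma^H-\gamma^{H+1})$. Concavity of $r\mapsto1-\gamma^r$ gives $1-\gamma^H\ge\frac H{H+1}(1-\gamma^{H+1})$, and the stated factor follows. ∎

## Appendix B. Proof of Theorem 2

Write $\nu=\log(2Nk/n)\ge1$, so that $\sigma=k\min\{k,\nu\}/n$. Steps 1 and 2 prove the lower bound, and Steps 3 and 4 prove the upper bound.

**Step 1. Bound $\kappa$ by a restriction of low degree.** Suppose that $|I|=s$ and every scope meets $I$ in at most $d$ elements, where $1\le d<s$. Put $\theta=d^2/s$. We claim that

$$\kappa-1\ge\frac{2^{-A^2\theta}}{16\theta}.\tag{8}$$

The restriction to $I$ of an optimal $P$ has degree at most $d$.

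If $\theta\le1/4$, we follow the argument of Nisan and Szegedy (1994). Symmetrization gives a polynomial $p$ with $p(0)=0$ and $p(1),\dots,p(s)\in[1,\kappa]$. Let $M\ge1$ be the maximum of $|p'|$ on $[0,s]$. On this interval $p$ takes values in $[-M/2,\kappa+M/2]$, so Markov's polynomial inequality gives $M\le\theta(\kappa+M)$. Hence $\kappa-1\ge1/\theta-2\ge1/(2\theta)$.

If $\theta>1/4$, put $\varepsilon=2^{-A^2\theta-2}$. When $\varepsilon<2^{-s}$, Lemma 1(c) gives $\kappa-1>\varepsilon$. Otherwise (3) gives $\deg_\varepsilon(\mathrm{OR}_s)>d$, and again $\kappa-1>\varepsilon$. Since $1/4>1/(16\theta)$, this proves (8).

**Step 2. Find a restriction with $\theta\le50\sigma$.** There are three cases.

*Case 1: $k\le2\nu$.* Take $I=[n]$ and $d=k$. Then $\theta=k^2/n\le2\sigma$.

*Case 2: $2\nu<k\le n/10$.* Let $d=\lceil\nu\rceil+1$, so that $2\le d\le3\nu$. Select each agent independently with probability $d/(6k)$. From every scope with more than $d$ selected agents, discard the excess. For integers $X\ge0$ we have $\max\{X-d,0\}\le\binom X{d+1}$. The expected number discarded is therefore at most

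$$N\binom k{d+1}\Big(\frac d{6k}\Big)^{d+1}\le N\Big(\frac e6\Big)^{d+1}\le N2^{-\nu-2}=\frac n{8k}\le\frac{nd}{16k}.$$

Some outcome leaves a set $I$ of size

$$s\ge\Big(\frac16-\frac1{16}\Big)\frac{nd}k>\frac{nd}{10k}\ge d.$$

Hence $\theta<10dk/n\le30\sigma$.

*Case 3: $k>2\nu$ and $k>n/10$.* Draw $r=\lfloor\log N\rfloor+1$ agents uniformly with replacement. Since $k\le n/2$, the probability that some scope contains all of them is at most $N2^{-r}<1$. Hence some set $I$ of size $2\le s\le r$ lies in no scope. Take $d=s-1$. From $N<5\cdot2^\nu$ we get $\theta<r\le5\nu<50\sigma$.

The right side of (8) decreases in $\theta$. In all cases, therefore, $\kappa-1\ge2^{-50A^2\sigma}/(800\sigma)$.

**Step 3. Approximate OR with few terms.** The next lemma combines a coefficient bound of the kind used by Sherstov (2018) with sparsification by sampling (Bruck and Smolensky, 1992).

**Lemma 3.** Let $d$ and $L$ be positive integers with $d\le L\le d^2/(3A^2)$, and put $\varepsilon=2^{-d^2/(A^2L)}$. There is a function $Q$ on $\{0,1\}^L$ that is a sum of $2^{16d}$ terms, each depending on at most $d$ variables, such that $Q(0)=0$ and $1\le Q(z)\le1+16\varepsilon\le3$ for $z\ne0$.

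**Proof.** Note that $2^{-L}\le2^{-d}\le\varepsilon\le1/8$. By (3) and symmetrization, some polynomial $\varphi(y)=\sum_{j=0}^d\varphi_jy^j$ satisfies

$$\big|\varphi(1-|z|/L)-(1-\mathrm{OR}(z))\big|\le\varepsilon\quad\text{for all }z.$$

Interpolate $\varphi$ at the points $j\eta$, $0\le j\le d$, where $\eta=\lfloor L/d\rfloor/L\ge1/(2d)$. At these points $|\varphi|\le2$. The absolute coefficients of the $j$th Lagrange polynomial sum to at most $2^d/(\eta^dj!(d-j)!)$. Hence

$$\sum_j|\varphi_j|\le\frac{2(8d)^d}{d!}\le2\cdot22^d=:\Lambda.$$

Draw $i_1,\dots,i_d$ independently and uniformly from $[L]$, and set

$$X(z)=\sum_{j=0}^d\varphi_j\prod_{r=1}^j(1-z_{i_r}).$$

This function depends on at most $d$ variables, is bounded by $\Lambda$, and has mean $\varphi(1-|z|/L)$.

Let $Y$ be the average of $2^{16d}$ independent copies of $X$. We have

$$\frac{2^{16d}\varepsilon^2}{2\Lambda^2}\ge\frac{33^d}8\ge4^d\ge L+1.$$

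By Hoeffding's inequality, $Y(z)$ deviates from its mean by more than $\varepsilon$ with probability at most $2e^{-L-1}$. A union bound over the $2^L$ points gives an outcome in which $Y$ is within $2\varepsilon$ of $1-\mathrm{OR}$ everywhere. Take $Q=(Y(0)-Y)/(1-4\varepsilon)$. ∎

**Step 4. Assemble the scopes.** Let $d=\lfloor\min\{k,\nu\}/17\rfloor$.

If $d<6A^2$, then $\sigma=O(k/n)$, so $\sigma$ is bounded. A partition into $\lceil n/k\rceil\le N$ scopes gives $\kappa-1\le n/k=O(1/\sigma)$, as required.

Now let $d\ge6A^2$, so that $dk/n\ge\sigma/34$. Split the agents into $L_0=\lceil n/\lfloor k/d\rfloor\rceil$ blocks of at most $\lfloor k/d\rfloor$ agents. Then $d\le L_0\le3nd/k$. Use the ORs of the blocks as new variables. A term in $d$ of these variables observes at most $k$ agents. Put

$$L_1=\lfloor d^2/(3A^2)\rfloor\ge d^2/(6A^2)\ge d.$$

If $L_0\le L_1$, apply Lemma 3 with $L=L_0$. It uses $2^{16d}\le2^\nu\le N$ scopes and gives

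$$\kappa-1\le16\cdot2^{-dk/(3A^2n)}\le16\cdot2^{-\sigma/(102A^2)}.$$

This has the required form.

If $L_0>L_1$, split the blocks into $g=\lceil L_0/L_1\rceil$ groups of $L_1$ variables, padding the last group with zeros. Then

$$2\le g\le\frac{36A^2n}{kd}\le\frac{6n}k.$$

Add the functions given by Lemma 3 for the groups. Since $d\ge6$, the number of scopes is at most

$$\frac{6n}k2^{16d}\le\frac n{2k}2^{17d}\le\frac n{2k}2^\nu=N.$$

The sum vanishes at 0 and lies in $[1,3g]$ elsewhere. Hence $\kappa\le3g=O(1/\sigma)$. Since $g\ge2$, $\sigma$ is bounded, and the upper bound follows. ∎

## Appendix C. Proof of Theorem 3

**Step 1. Construct the trajectories.** Let $I$ be the given set of $s$ agents. List the vectors of even weight in $\{0,1\}^I$ as $y^1,\dots,y^K$, where $K=2^{s-1}$. For $w\in\{0,1\}^I$, let $\zeta_w^\pm$ have the inputs

$$u(0)=\pm\mathbf 1,\qquad u(t)=\pm(w\oplus y^t)\quad(1\le t\le K).$$

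Here $\oplus$ is addition modulo 2, and agents outside $I$ have zero input for $t\ge1$.

The state of an agent is the pair formed by the sum of its past inputs and the time. Its target set requires the time to equal $K+1\le H$. The record of an agent $i\in I$ depends only on $w_i$ and the sign, and the other records depend only on the sign.

The trajectories $\zeta_w^+$ and $\zeta_{w'}^-$ share only their initial state. As in the convoy problem, send every other input outside $C$. These two are then the only feasible trajectories.

**Step 2. Show that fuel encodes parity.** The input $u(0)$ costs the same on all trajectories. As $t$ varies, $w\oplus y^t$ runs through all vectors with the parity of $w$. The remaining fuel is therefore

$$\sum_{j\equiv|w|\ (\mathrm{mod}\ 2)}\binom sj\sqrt j.$$

The identity $\sqrt j=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-jv})v^{-3/2}\,dv$ gives

$$\sum_{j=0}^s(-1)^j\binom sj\sqrt j=-\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-v})^sv^{-3/2}\,dv<0.$$

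Thus every even $w$ uses strictly less fuel than every odd $w'$.

**Step 3. Derive a contradiction.** Suppose that $D$ strictly prefers the cheaper trajectory in each of these problems. For even $w$ and odd $w'$, we then have $D(\zeta_w^+)>D(\zeta_{w'}^-)$ and $D(\zeta_w^-)>D(\zeta_{w'}^+)$. The local function $w\mapsto D(\zeta_w^+)+D(\zeta_w^-)$ is therefore larger at every even point than at every odd point. Its alternating sum is positive, contrary to Lemma 1(c). For the last assertion of the theorem, take $s=k+1$. ∎

## Appendix D. Proof of Theorem 4

**Step 1. Prove (a).** If $\max b\ge c\max a$, the slower trajectory must lose by more than $\delta$ in both problems $(a,b)$ and $(b,a)$. The function (7) therefore satisfies $G(b)-G(a)>\delta$. Apply Lemma 2 with levels $1,c,\dots,c^{\lfloor\log_cH\rfloor}$, and conclude as in Step 3 of Appendix A.

**Step 2. Prove (b).** Let $E(a,b)=D(\xi_a^+)-D(\xi_b^-)$, evaluated in the problem $(a,b)$. This function is local in the pairs $(a_i,b_i)$. Let $M_t$ be the maximum of $|E|$ over $a,b\in[t]^n$.

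Fix $t<H$ and a maximizer $(a,b)$. Suppose that $E(a,b)=M_t$; the other sign is handled by exchanging the roles of $a$ and $b$. Obtain $a^z$ from $a$ by replacing $a_i$ with $t+1$ wherever $z_i=1$. For $z\ne0$, the left route is strictly faster, so $E(a^z,b)<-\delta$.

The local function $p(z)=E(a,b)-E(a^z,b)$ thus vanishes at 0 and exceeds $M_t+\delta$ elsewhere. By (2),

$$M_{t+1}\ge\kappa(M_t+\delta)-M_t=(\kappa-1)M_t+\kappa\delta.$$

Since $M_1\ge0$, we obtain $W(D)\ge M_H\ge\delta\kappa(\kappa-1)^{H-2}$.

**Step 3. Prove (c).** Restrict all arrival times to $\{H-h,\dots,H\}$. For a fixed sign, the entries of the records at times before $H-h$ do not depend on the arrival times. Hence $D_j$ depends on $a_i$ only if $\operatorname{dist}(i,j)\le h+1$.

The function (7) is therefore local with respect to the balls of radius $h+1$. Two agents at distance $\Delta\ge2h+3$ share no such ball, so these scopes have $\kappa\ge2$ by Lemma 1(b). Lemma 2 with $q=h$ and $\delta_j=\delta$ gives the bound. ∎

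## Appendix E. Proof of Theorem 5

**Step 1. Place the agents and landmarks.** Let $T$ be the set of even integers in $(H/3,H]$. It has $\lfloor H/2\rfloor-\lfloor H/6\rfloor\ge\lfloor H/3\rfloor\ge2$ elements.

For $a,b\in T^n$, put $\Pi=\sum_i(a_i+b_i)$. Take a grid rectangle with sides $\lfloor\Pi/4\rfloor$ and $\lceil\Pi/4\rceil$. Its perimeter is $\Pi$, since $\Pi$ is even. Both sides exceed $H$, since $\Pi>16H/3$.

Place landmarks and agents alternately around its boundary. Agent $i$ is $b_i$ steps after landmark $i$ and $a_i$ steps before landmark $i+1$, with indices modulo $n$.

**Step 2. Describe the feasible trajectories.** Two boundary points at grid distance at most $H$ lie on the same side or on adjacent sides. Their distance is then the length of a boundary arc joining them.

Any three consecutive gaps sum to more than $H$. So agent $i$ can reach only landmarks $i$ and $i+1$ within the horizon, at distances $b_i$ and $a_i$. It cannot visit both, because the first takes more than $H/3$ steps and the two are more than $2H/3$ apart.

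The agents must end on distinct landmarks. Hence either all of them go forward or all go backward.

**Step 3. Compare the returns.** Let $-G(a)$ be the value of $D$ on the flags given by $z_i(t)=1$ exactly for $t<a_i$. The function $G$ is local.

Walking forward along the boundary at full speed is collision-free and produces these flags. Every other feasible forward trajectory has flags at least as large, so its value is at most $-G(a)$ by monotonicity. Likewise, the best backward value is $-G(b)$, attained by walking backward.

If $\max a<\max b$, the backward walk is not time-optimal, so tolerance forces $G(b)-G(a)>\delta$. Apply Lemma 2 with the levels $T$, and let $t_0=\min T$. It gives a vector $b$ with

$$G(b)-G(t_0\mathbf 1)\ge\delta\kappa^{|T|-1}\ge\delta\kappa^{\lfloor H/3\rfloor-1}.$$

Both values occur in the placement $(t_0\mathbf 1,b)$, so $W(D)$ is at least this large. ∎
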